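# On the convergence rate of Galerkin multigrid for Toeplitz matrices with bounded nonnegative symbols and an application to nonlocal diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid methods for Toeplitz systems are usually analysed one symbol at a time, through sufficient conditions at its zeros. We consider multilevel Toeplitz matrices generated by any bounded nonnegative symbol, and symmetric Galerkin cycles with standard coarsening, B-spline grid transfer and weighted Jacobi smoothing. For the W-cycle and all higher cycles, we determine the worst value of $1/(1-\rho)$ over all matrix sizes and depths, where $\rho$ is the convergence factor, up to constants independent of the symbol. For the V-cycle the same formula is an upper bound. It is attained up to a logarithm when the cycles started on coarser levels are included, which gives a necessary and sufficient condition for optimality on all levels. As a consequence, with multilinear interpolation the V-cycle has a convergence bound independent of the kernel for nonlocal diffusion matrices with symmetric decreasing weights. We also obtain sharp rates for an anisotropic Riesz equation and, for the W-cycle, for a Toeplitz model of Tikhonov deblurring.

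## 1 Introduction

This paper concerns the multigrid solution of linear systems whose coefficient matrix is a $d$-level Toeplitz matrix $T_n(f)$ with $f\ge0$. Such systems arise from fractional and nonlocal diffusion and from image restoration. In these applications $f$ depends on a fractional order, a time step, a horizon, a bandwidth or a regularization parameter, and often on $n$ itself. One therefore needs to know how the convergence factor $\rho$ depends on $f$.

The two-grid method is well understood [5, 12, 19]. V-cycle optimality was proved in [2, 3] for circulant, $\tau$ and related matrix algebras, for a fixed polynomial symbol and under a sufficient condition at its zeros; see also [6, 8]. The Fourier bounds of Napov and Notay [14, 15] enclose the V-cycle rate in an interval, which is narrow under an additional condition on the prolongation.

For the Riesz equation, Ahmad, Donatelli, Mazza, Serra-Capizzano and Trotti [1] study the sequence of coarse symbols in order to obtain *level independency*, that is, a two-grid bound valid on all levels. They also apply multigrid to a band approximation, observe a loss of robustness for anisotropic problems, and leave multigrid for image deblurring to future work. For a nonlocal model, Chen and Deng [7] prove a two-grid bound independent of the horizon, but treat the V-cycle only in a special case. Multilevel methods for finite element discretizations of the fractional Laplacian are analysed in [4, 11], and a horizon-robust finite element preconditioner is proposed in [13].

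Here we assume only that $f$ is bounded and nonnegative. Let $f_k$ be the normalized coarse symbols, $m$ the order of the B-spline grid transfer ($m=2$ for multilinear interpolation), and $\gamma$ the number of recursive calls. We show that the Galerkin cycles with Jacobi smoothing are governed by
$$
\kappa_\gamma(f)=\operatorname*{ess\,sup}_{x}\ \frac1{f(x)}\sum_{k\ge0:\ |2^kx|\le\pi}\gamma^{-k}\,\|f_k\|_\infty\,|2^kx|^{2m}.
$$
For $\gamma\ge2$, the supremum of $1/(1-\rho)$ over sizes and depths is comparable to $\kappa_\gamma(f)$, with constants independent of $f$. For $\gamma=1$ the upper bound holds as well. It is attained up to a constant when the norms $\|f_k\|_\infty$ decay geometrically, and in general up to a logarithm by the V-cycle started on some level. All the results concern the Toeplitz matrices themselves, including boundary effects.

The proof uses a variational formula in the spirit of the Xu–Zikatanov identity [22] and of the multilevel factorizations in [21], together with Jackson estimates as in [17]. The classical strengthened Cauchy–Schwarz inequality is not available for general symbols. For the V-cycle we replace it with an explicit path of smooth approximations, parametrized by the accumulated step length of the smoothers.

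The paper is organized as follows. Section 2 fixes the setting, and Section 3 contains the main theorem and its proof. Section 4 treats nonlocal kernels and band approximations. Section 5 gives examples, including 2D problems, and Section 6 deals with image deblurring. Section 7 lists what remains open.

## 2 Preliminaries

We write $|x|=\max_r|x_r|$ and $\Omega_k=2^{-k}[-\pi,\pi)^d$. For $x\in\Omega_0\setminus\{0\}$, let $k(x)$ be the largest $k$ with $x\in\Omega_k$, so that
$$1<\pi/2\le|2^{k(x)}x|\le\pi .$$
Integrals in $x$ use the measure $(2\pi)^{-d}dx$ and are over $\Omega_0$ unless otherwise indicated.

For $v\in\ell^2(\mathbb Z^d)$ put $\hat v(x)=\sum_jv_j\mathrm e^{\iota j\cdot x}$. For a bounded $2\pi$-periodic function $g\ge0$, let $T(g)$ be the operator $\hat v\mapsto g\hat v$, and let $\|v\|_g^2=\int g|\hat v|^2$. The Toeplitz matrix $T_n(g)$ is the compression of $T(g)$ to $\ell^2(G)$, where $G=\prod_{r=1}^d\{0,\dots,n_r-1\}$. Vectors on $G$ are always extended by zero. For a positive definite matrix $A$ we write $\|v\|_A^2=v^*Av$.

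**Definition 1.** A *symbol* is a $2\pi$-periodic function $f\in L^\infty$ with $f\ge0$ that does not vanish almost everywhere.

For every symbol, $T_n(f)$ is positive definite.

Fix $m\ge1$. The B-spline prolongation of order $m$ [8] is given by
$$
\widehat{Py}(x)=2^{d/2}p(x)\hat y(2x),\qquad p(x)=\prod_{r=1}^d\Big(\frac{1+\mathrm e^{\iota x_r}}2\Big)^m .
$$
Up to scaling and a shift of indices, $m=1$ is plain aggregation and $m=2$ is multilinear interpolation. The grids are
$$G_0=G,\qquad G_{k+1}=\{j:\ 2j+\{0,\dots,m\}^d\subset G_k\}.$$
Thus $j\in G_k$ exactly when $P^k$ maps the $j$-th unit vector to a vector supported in $G$. The grids are boxes, and they are empty for large $k$. For $m=2$ and $n_r=2^t-1$ they have the usual sizes $2^{t-k}-1$.

Let $P_k:\ell^2(G_{k+1})\to\ell^2(G_k)$ be the restriction of $P$. Set $A_0=T_n(f)$ and $A_{k+1}=P_k^*A_kP_k$. Then $A_k$ is the Toeplitz matrix on $G_k$ generated by $f_k$, where $f_0=f$ and
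$$
f_{k+1}(2x)=\sum_{\epsilon\in\{0,1\}^d}|p(x+\pi\epsilon)|^2f_k(x+\pi\epsilon).\tag{2.1}
$$
Since $\sum_\epsilon|p(x+\pi\epsilon)|^2\le1$, the positive numbers
$$M_k=\|f_k\|_\infty$$
are nonincreasing.

The diagonal of $A_k$ is constant, so $\nu\ge1$ steps of weighted Jacobi have the iteration matrix
$$
S_k=\Big(I-\frac{\omega_k}{M_k}A_k\Big)^\nu,\qquad 0<\omega_-\le\omega_k\le\omega_+<2.\tag{2.2}
$$
We fix any sequence of weights satisfying these bounds.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. In Sections 3 and 4, **all such constants depend only on $d,m,\nu,\omega_-,\omega_+$.**

## 3 Multigrid methods and their convergence rate

The cycle with $\gamma\ge1$ recursive calls and an exact solve on level $\ell\ge1$ has the iteration matrices
$$
E_\ell=0,\qquad E_k=S_k\big[I-P_k(I-E_{k+1}^\gamma)A_{k+1}^{-1}P_k^*A_k\big]S_k .
$$
Levels with an empty grid do nothing. By induction, $E_k$ is self-adjoint in the $A_k$ inner product and its spectrum lies in $[0,1)$. We set
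$$
\rho=\|E_0\|_{A_0},\qquad K_\gamma(f)=\sup_{n,\ell}\frac1{1-\rho},\qquad K^*(f)=\sup_{j\ge0}K_1(f_j).
$$
The cycle is called *optimal* if $K_\gamma(f)<\infty$. This refers to the number of iterations and not to their cost. The quantity $K^*(f)$ measures the V-cycles started on all the levels $j$, with weights $\omega_j,\omega_{j+1},\dots$.

Define
$$
a_k(x)=M_k|2^kx|^{2m},\qquad \Psi_\gamma(x)=\sum_{k=0}^{k(x)}\gamma^{-k}a_k(x),\qquad \kappa_\gamma(f)=\operatorname*{ess\,sup}_{\Omega_0}\frac{\Psi_\gamma}f .
$$
The function $\Psi_\gamma$ is bounded. Moreover $1\le\kappa_\gamma(f)\le\infty$, because $\Psi_\gamma\ge M_0$ outside $\Omega_1$.

**Theorem 3.1.** *Let $f$ be any symbol, and consider the cycles defined above.*

1. *For all $\gamma\ge1$, $n$ and $\ell$,*
$$\frac1{1-\rho}\lesssim1+\lambda_{\max}\big(T_n(f)^{-1}T_n(\Psi_\gamma)\big)\le2\kappa_\gamma(f).$$
2. *For every $\gamma\ge2$, it holds that $K_\gamma(f)\asymp\kappa_\gamma(f)$.*
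3. *If $\Theta=\sup_k\sum_{j\le k}M_k/M_j$ is finite, then $\Theta^{-1}\kappa_1(f)\lesssim K_1(f)\lesssim\kappa_1(f)$.*
4. *In all cases, $K^*(f)\lesssim\kappa_1(f)\lesssim K^*(f)\log\big(2K^*(f)\big)$.*

The proof occupies Subsections 3.1–3.5.

### 3.1 Behaviour of the coarse symbols

We have $\widehat{P^ky}(x)=2^{kd/2}\Phi_k(x)\hat y(2^kx)$, where
$$
\Phi_k(x)=\prod_{j<k}p(2^jx),\qquad|\Phi_k(x)|=\prod_{r=1}^d\Big|\frac{\sin(2^{k-1}x_r)}{2^k\sin(x_r/2)}\Big|^m .
$$
Hence $|\Phi_k|\ge(2/\pi)^{md}$ on $\Omega_k$, while on $\Omega_0$
$$
0\le1-|\Phi_k(x)|\lesssim|2^kx|^2,\qquad|\Phi_k(x)|\lesssim\prod_r(1+2^k|x_r|)^{-m}.\tag{3.1}
$$
From $|p(x)|^2=\prod_r\cos^{2m}(x_r/2)$ we also obtain
$$
\sum_{\epsilon\ne0}|p(x+\pi\epsilon)|^2\asymp|x|^{2m},\qquad x\in\Omega_0 .\tag{3.2}
$$
For $x,y\in\Omega_0$, write $y\sim_kx$ if $2^k(y-x)\in2\pi\mathbb Z^d$. Iterating (2.1) gives
$$
f_k(2^kx)=\sum_{y\sim_kx}|\Phi_k(y)|^2f(y).\tag{3.3}
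$$
For $x\in\Omega_k$, put $F_k(x)=f_k(2^kx)/|\Phi_k(x)|^2$.

**Lemma 3.2.** *For almost every $x\in\Omega_k$,*
$$
f(x)\le F_k(x)\le f(x)+C\sum_{j<k}a_j(x),\qquad F_k(x)\lesssim M_{k(x)}.\tag{3.4}
$$
*Furthermore,*
$$
\sum_{j=0}^k2^{-(2m-1)(k-j)}\operatorname*{ess\,inf}_{\Omega_j\setminus\Omega_{j+1}}f\ \lesssim\ M_k\ \lesssim\ \sum_{j=0}^k2^{-(2m-1)(k-j)}\operatorname*{ess\,sup}_{\Omega_j}f.\tag{3.5}
$$

*Proof.* For $x\in\Omega_{j+1}$, relation (2.1) gives
$$F_{j+1}(x)-F_j(x)=|\Phi_{j+1}(x)|^{-2}\sum_{\epsilon\ne0}(|p|^2f_j)(2^jx+\pi\epsilon).$$
By (3.2), this lies between $0$ and $Ca_j(x)$. Since $F_0=f$ and $F_k(x)\le F_{k(x)}(x)\lesssim M_{k(x)}$, we obtain (3.4).

In (3.3) the points $2^ky$ lie in a translate of $2\pi\mathbb Z^d$. If $y\in\Omega_j\setminus\Omega_{j+1}$ with $j<k$, then $|2^ky|\ge2^{k-j}$. By (3.1), the sum of $|\Phi_k(y)|^2$ over these $y$ is $\lesssim2^{-(2m-1)(k-j)}$. Exactly one $y$ lies in $\Omega_k$. This proves the upper bound in (3.5).

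For the lower bound, use $M_k\ge\int f_k=2^{kd}\int|\Phi_k|^2f$. For $j\le k$, the set $\Omega_j\setminus\Omega_{j+1}$ contains the box
$$\pi2^{-j-1}\le x_1<\pi2^{-j},\qquad|x_r|<2^{-k}\quad(r\ge2).$$
Its measure is $\asymp2^{k-j}2^{-kd}$. On it, $|\Phi_k|^2\gtrsim2^{-2m(k-j)}\sin^{2m}(2^{k-1}x_1)$, and the mean of the last factor is bounded below. ∎

Let $\chi_k$ be the coarse symbols of the constant function $1$, so that $P^{*k}P^k=T(\chi_k)$. By (3.3), $1\lesssim\chi_k\le1$. Since also $P^{*k}T(f)P^k=T(f_k)$, every $w=P^ky$ satisfies
$$
\|w\|\asymp\|y\|,\qquad\|w\|_f^2\lesssim M_k\|w\|^2,\qquad\|P^{*k}T(f)w\|\lesssim M_k\|w\|.\tag{3.6}
$$

### 3.2 Smoothing and coarse grid correction

The spaces $V_k=P^k\ell^2(G_k)$ are nested: $\ell^2(G)=V_0\supset V_1\supset\cdots$. Let $Q_k$ be the $\ell^2$-orthogonal projection onto $V_k$. Define $N_k=A_k(I+E_k)(I-E_k)^{-1}$. Then $N_k\ge A_k$, and
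$$
\frac{1+\rho}{1-\rho}=\max_{v\ne0}\frac{\|v\|_{N_0}^2}{\|v\|_f^2}.\tag{3.7}
$$

**Lemma 3.3.** *Let $v\in V_0$. For any $w_k\in V_k$ with $w_0=v$,*
$$
\|v\|_{N_0}^2\lesssim\sum_{k<\ell}\gamma^{-k}\Big(M_k\|w_k-w_{k+1}\|^2+\|w_{k+1}\|_f^2\Big).\tag{3.8}
$$
*If $\gamma=1$, then for any $\ell$ and any such sequence $(w_k)_{k\ge0}$,*
$$
\|v\|_{N_0}^2\lesssim\sum_{k\ge0}\Big(M_k\|w_k-w_{k+1}\|^2+M_k^{-1}\|P^{*k}T(f)w_{k+1}\|^2\Big).\tag{3.9}
$$
*Conversely, with $b_j=\big(\sum_{k\le j}\gamma^k/M_k\big)^{-1}$,*
$$
\|v\|_{N_0}^2\gtrsim\sum_{j<\ell}b_j\|(Q_j-Q_{j+1})v\|^2.\tag{3.10}
$$

*Proof.* Put
$$B_k=(I-E_k)A_k^{-1},\qquad\tilde B_k=(I-E_k^\gamma)A_k^{-1},\qquad R_k=(I-S_k^2)A_k^{-1}.$$
These matrices are positive definite, and $B_k=R_k+S_kP_k\tilde B_{k+1}P_k^*S_k$. Completing the square gives
$$\|y\|^2_{B_k^{-1}}=\min_z\big\{\|y-S_kP_kz\|^2_{R_k^{-1}}+\|z\|^2_{\tilde B_{k+1}^{-1}}\big\}.$$
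We have $N_k=2B_k^{-1}-A_k$. With $\tilde N_k=2\tilde B_k^{-1}-A_k$, it follows that
$$
\|y\|^2_{N_k}=\min_z\big\{q_k(y,z)+\|z\|^2_{\tilde N_{k+1}}\big\},\tag{3.11}
$$
where
$$
\begin{aligned}
q_k(y,z)&=2\|y-S_kP_kz\|^2_{R_k^{-1}}-\|y\|^2_{A_k}+\|P_kz\|^2_{A_k}\\
&=\tfrac12\|(I+S_k)(y-P_kz)\|^2_{R_k^{-1}}+\tfrac12\|(I-S_k)(y+P_kz)\|^2_{R_k^{-1}}.
\end{aligned}
$$
The second equality is checked in an eigenbasis of $A_k$.

Let $t\in(0,M_k]$ be an eigenvalue of $A_k$, and let $s$ be the corresponding eigenvalue of $S_k$. By (2.2), $1+s\asymp1$ and $1-s\asymp t/M_k$. The weights of the two squares in $q_k$ are therefore
$$t\,\frac{1+s}{1-s}\asymp M_k,\qquad t\,\frac{1-s}{1+s}\asymp \frac{t^2}{M_k}.$$
Since $\|A_k\|\le M_k$, this gives
$$
q_k(y,z)\asymp M_k\|y-P_kz\|^2+M_k^{-1}\|A_kP_kz\|^2.\tag{3.12}
$$

Next, for $0\le\xi<1$,
$$\frac1\gamma\,\frac{1+\xi}{1-\xi}\le\frac{1+\xi^\gamma}{1-\xi^\gamma}\le\frac1\gamma\,\frac{1+\xi}{1-\xi}+1-\frac1\gamma .$$
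The left inequality is $\tanh(\gamma t)\le\gamma\tanh t$ with $\xi=\mathrm e^{-2t}$. The right one follows from $\gamma\xi^{\gamma-1}\le1+\xi+\dots+\xi^{\gamma-1}$. Consequently,
$$\gamma^{-1}N_k\le\tilde N_k\le\gamma^{-1}N_k+(1-\gamma^{-1})A_k .$$
We iterate (3.11) with these bounds, using $N_\ell=A_\ell$. For all $y_k\in\ell^2(G_k)$ with $y_0=v$, we get
$$
\|v\|^2_{N_0}\le\sum_{k<\ell}\gamma^{-k}\Big(q_k(y_k,y_{k+1})+(1-\gamma^{-1})\|y_{k+1}\|^2_{A_{k+1}}\Big)+\gamma^{-\ell}\|y_\ell\|^2_{A_\ell}.\tag{3.13}
$$
For the successive minimizers in (3.11), we get
$$
\|v\|^2_{N_0}\ge\sum_{k<\ell}\gamma^{-k}q_k(y_k,y_{k+1}).\tag{3.14}
$$
Only now do we apply (3.12), so its constants do not accumulate. Write $w_k=P^ky_k$.

Estimate (3.8) follows from (3.13) and (3.6), because $M_k^{-1}\|A_kP_ky_{k+1}\|^2\le\|w_{k+1}\|_f^2$.

If $\gamma=1$, then (3.11) and $N_\ell\ge A_\ell$ show that adding levels can only increase $N_0$. We may thus assume $G_\ell=\emptyset$. Since $\|A_kP_ky_{k+1}\|\le\|P^{*k}T(f)w_{k+1}\|$, estimate (3.9) follows from (3.13).

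Finally, $(Q_j-Q_{j+1})v=\sum_{k\le j}(Q_j-Q_{j+1})(w_k-w_{k+1})$. By the Cauchy–Schwarz inequality,
$$b_j\|(Q_j-Q_{j+1})v\|^2\le\sum_{k\le j}\gamma^{-k}M_k\|(Q_j-Q_{j+1})(w_k-w_{k+1})\|^2 .$$
Summing over $j$ and using orthogonality, (3.12) and (3.14), we obtain (3.10). ∎

### 3.3 Approximation property

We measure smoothness on the scale $2^k$ by
$$\eta_k(v)^2=\int\min(1,|2^kx|)^{2m}|\hat v|^2,\qquad\eta_\infty(v)=\|v\| .$$
The sequence $2^{-mk}\eta_k(v)$ is nonincreasing. In particular, $\eta_{k+1}\lesssim\eta_k$.

Let $J_kv$ be the element of $P^k\ell^2(\mathbb Z^d)$ whose transform agrees with $\hat v$ on $\Omega_k$. Explicitly,
$$\widehat{J_kv}(y)=\hat v(x)\,\Phi_k(y)/\Phi_k(x),\qquad y\sim_kx\in\Omega_k .$$
By (3.3) and Parseval's identity,
$$
\|J_kv\|_f^2=\int_{\Omega_k}F_k|\hat v|^2,\qquad\|P^{*k}T(f)J_kv\|^2=\int_{\Omega_k}|\Phi_k|^2F_k^2|\hat v|^2.\tag{3.15}
$$
Applying (3.4) to the constant symbol gives $\sum_{y\sim_kx,\,y\ne x}|\Phi_k(y)|^2\lesssim|2^kx|^{2m}$ on $\Omega_k$. Hence
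$$
\|v-J_kv\|\lesssim\eta_k(v).\tag{3.16}
$$
In general $J_kv$ is not supported in $G$. The next lemma takes care of the boundary.

**Lemma 3.4.** *Let $v\in\ell^2(G)$ and $k\ge0$. Then*
$$\|v-Q_kv\|\lesssim\eta_k(v).\tag{3.17}$$
*Moreover, there is $u\in\ell^2(G)$ such that*
$$
\|v-u\|^2+\int\big(|2^kx|^{2m}+|2^kx|^{4m+2}\big)|\hat u|^2\lesssim\eta_k(v)^2.\tag{3.18}
$$

*Proof.* Let $H=2m^22^k$. Define $v^\circ$ by setting $v$ to zero at the points within distance $H$ of $\mathbb Z^d\setminus G$. If $j\in G$ is such a point, there is a signed coordinate vector $e$ with $j+iHe\notin G$ for all $i\ge1$. Therefore
$$v_j=\sum_{i=0}^m(-1)^i\binom mi v_{j+iHe}.$$
Each of these $2d$ difference operators has a multiplier of modulus $\lesssim\min(1,|2^kx|)^m$. Thus $\|v-v^\circ\|\lesssim\eta_k(v)$, and so $\eta_k(v^\circ)\lesssim\eta_k(v)$.

Let $W=P^kP^{*k}$, so that $0\le W\le I$. Each column of $P^k$ has support of diameter less than $m2^k$. Consequently
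$$v^\circ-(I-W)^mv^\circ=P^kP^{*k}\sum_{i<m}(I-W)^iv^\circ$$
is a combination of columns of $P^k$ that are supported in $G$. It therefore belongs to $V_k$.

On the range of $P^k$, the operator $I-W$ multiplies the transform by $1-\chi_k(2^kx)$. On $\Omega_k$ we have
$$0\le1-\chi_k(2^kx)\le1-|\Phi_k(x)|^2\lesssim\min(1,|2^kx|).$$
Hence $\|(I-W)^mJ_kv^\circ\|\lesssim\eta_k(v^\circ)$. Together with (3.16), this gives $\|(I-W)^mv^\circ\|\lesssim\eta_k(v)$ and proves (3.17).

For (3.18), take $\hat u=\zeta\,\widehat{v^\circ}$ with $\zeta=1-(1-|\Phi_k|^4)^m$. The trigonometric polynomial $\zeta$ has degree at most $H$ in each variable, so $u$ is supported in $G$. By (3.1),
$$0\le1-\zeta\lesssim\min(1,|2^kx|)^m,\qquad0\le\zeta\lesssim(1+|2^kx|)^{-4m}.$$
Since $8m\ge4m+2$, the estimate follows. ∎

For $z\in\ell^2(G)$, the vector $Q_{k+1}z-J_kz$ lies in the range of $P^k$. By (3.16) and (3.17), its norm is $\lesssim\eta_k(z)$. Combining (3.4), (3.6) and (3.15), we arrive at
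$$
\|Q_{k+1}z\|_f^2\lesssim\int_{\Omega_k}F_k|\hat z|^2+M_k\eta_k(z)^2,\tag{3.19}
$$
$$
\|P^{*k}T(f)Q_{k+1}z\|^2\lesssim\int M_{k(x)}^2|\hat z|^2+M_k^2\eta_k(z)^2.\tag{3.20}
$$

### 3.4 Upper bounds

By (3.7), item 1 of Theorem 3.1 follows from the next proposition. So do the upper bounds for $K_\gamma$ in items 2 and 3.

**Proposition 3.5.** *For all $\gamma\ge1$ and $v\in\ell^2(G)$, it holds that $\|v\|^2_{N_0}\lesssim\|v\|_f^2+\|v\|^2_{\Psi_\gamma}$.*

*Proof for $\gamma\ge2$.* Take $w_k=Q_kv$ in (3.8). By (3.17) and (3.19),
$$
\|v\|^2_{N_0}\lesssim\int\Big(\sum_{k\ge0}\gamma^{-k}M_k\min(1,|2^kx|)^{2m}+\sum_{k\le k(x)}\gamma^{-k}F_k(x)\Big)|\hat v|^2 .
$$
In the first sum, the terms with $k>k(x)$ add up to at most $\gamma^{-k(x)}M_{k(x)}\le\Psi_\gamma(x)$. That sum is therefore at most $2\Psi_\gamma$. By (3.4) and $\sum_{k>j}\gamma^{-k}\le\gamma^{-j}$, the second sum is at most $2f+C\Psi_\gamma$. ∎

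*Proof for $\gamma=1$.* The preceding sums may now grow with the number of levels, since $M_k$ can remain nearly constant over many levels. We choose the $w_k$ differently.

*Step 1: selection of levels.* Let $\Lambda=2^{2m+1}$ and $\bar M_k=\max_{j\le k}\Lambda^{j-k}M_j$. Then
$$\bar M_k\ge M_k,\qquad\bar M_k/\Lambda\le\bar M_{k+1}\le\bar M_k .$$
Replacing the maximum by a sum, we also find
$$
\bar M_{k(x)}\le\sum_{k\le k(x)}\bar M_k|2^kx|^{2m}\le2\Psi_1(x).\tag{3.21}
$$
For $i\ge0$ put
$$\theta_i=M_0\Lambda^{-i},\qquad j_i=\min\{j:\bar M_j\le\theta_i\},$$
with $j_i=\infty$ if there is no such $j$. Then $j_0=0$. If $j_i$ is finite, then $\theta_{i+1}<\bar M_{j_i}\le\theta_i$, so the finite $j_i$ are strictly increasing.

We claim that
$$
\mathcal A:=\sum_{i\ge0}\theta_i\,\eta_{j_i}(v)^2\lesssim\|v\|^2_{\Psi_1}.\tag{3.22}
$$
Consider the weight multiplying $|\hat v(x)|^2$ in $\mathcal A$. The indices with $j_i\le k(x)$ contribute at most $2\Lambda\Psi_1(x)$, by (3.21). All other indices satisfy $\theta_i<\bar M_{k(x)}$, so they contribute at most $2\bar M_{k(x)}\le4\Psi_1(x)$. This proves (3.22).

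*Step 2: the path.* For $i\ge1$, let $u_i$ be the vector given by (3.18) with $k=j_i$. Let $u_i=0$ if $j_i=\infty$. In both cases $\|v-u_i\|\lesssim\eta_{j_i}(v)$.

Let $u(t)$, $t\ge0$, be the piecewise linear path in $\ell^2(G)$ with nodes
$$u(0)=v,\qquad u(1/\theta_i)=u_{i+1}\quad(i\ge0).$$
Set
$$t_k=\sum_{j<k}\frac1{M_j},\qquad z_k=u(t_k),\qquad w_k=Q_kz_k .$$
Then $w_0=v$, and
$$w_k-w_{k+1}=Q_k(z_k-z_{k+1})+(Q_k-Q_{k+1})z_{k+1}.$$
By (3.9), (3.17) and (3.20), we have $\|v\|^2_{N_0}\lesssim\Sigma_1+\Sigma_2+\Sigma_3$, where
$$
\Sigma_1=\sum_kM_k\|z_{k+1}-z_k\|^2,\qquad\Sigma_2=\sum_kM_k\eta_k(z_{k+1})^2,\qquad\Sigma_3=\sum_k\frac1{M_k}\int M_{k(x)}^2|\hat z_{k+1}|^2 .
$$
Since $t_1=1/\theta_0$, the sets
$$I_i=\{k:\ 1/\theta_i\le t_{k+1}<1/\theta_{i+1}\},\qquad i\ge0,$$
partition the levels. For $k\in I_i$, the vector $z_{k+1}$ is a convex combination of $u_{i+1}$ and $u_{i+2}$.

*Step 3: the sum $\Sigma_1$.* Since $t_{k+1}-t_k=1/M_k$, the Cauchy–Schwarz inequality gives
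$$\Sigma_1\le\int_0^\infty\|u'(t)\|^2dt\lesssim\theta_0\|v-u_1\|^2+\sum_{i\ge1}\theta_i\|u_{i+1}-u_i\|^2\lesssim\mathcal A .$$

*Step 4: the sum $\Sigma_2$.* Let $k\in I_i$. Then $1/M_k\le t_{k+1}<1/\theta_{i+1}$, so $\bar M_k>\theta_{i+1}$ and $k<j_{i+1}$. Define $r$ by $j_r\le k<j_{r+1}$. It follows that $r\le i$.

If $j_{r+1}=\infty$, then $z_{k+1}=0$. Otherwise, let $s\in\{i+1,i+2\}$. Either $u_s=0$, or (3.18) and the monotonicity of $2^{-mj}\eta_j(v)$ give
$$\eta_k(u_s)^2\lesssim2^{-2m(j_s-k)}\eta_{j_s}(v)^2\le2^{-2m(j_{r+1}-k)}\eta_{j_{r+1}}(v)^2 .$$
By convexity, the same bound holds for $z_{k+1}$. We multiply by $M_k\le\theta_r$ and sum first over $j_r\le k<j_{r+1}$. This yields
$$\Sigma_2\lesssim\sum_r\theta_r\,\eta_{j_{r+1}}(v)^2\lesssim\mathcal A .$$

*Step 5: the sum $\Sigma_3$.* Since $\sum_{k\in I_i}1/M_k\le1/\theta_{i+1}$,
$$\Sigma_3\le2\sum_{i\ge1}\frac1{\theta_i}\int M_{k(x)}^2|\hat u_i|^2 .$$
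Only finite $j_i$ contribute. On $\Omega_{j_i}$ we have $M_{k(x)}\le\theta_i$. Outside $\Omega_{j_i}$ we have
$$M_{k(x)}\le\Lambda^{j_i-k(x)}\theta_i\le|2^{j_i}x|^{2m+1}\theta_i .$$
Thus (3.18) gives
$$\int M_{k(x)}^2|\hat u_i|^2\lesssim\theta_i^2\eta_{j_i}(v)^2+\int_{\{M_{k(x)}\le\theta_i\}}M_{k(x)}^2|\hat v|^2 .$$
For every $M>0$, we have $\sum_{i:\,\theta_i\ge M}M^2/\theta_i\le2M$. Since $M_{k(x)}\le\Psi_1(x)$, we conclude that $\Sigma_3\lesssim\mathcal A+\|v\|^2_{\Psi_1}$. Estimate (3.22) completes the proof. ∎

### 3.5 Lower bounds

**Proposition 3.6.** *Let $b_j$ be as in Lemma 3.3. If $K_\gamma(f)<\infty$, then for almost every $x$*
$$
\sum_{j\le k(x)}b_j|2^jx|^{2m}\lesssim K_\gamma(f)\,f(x).\tag{3.23}
$$

*Proof.* Fix $\ell$ and a finitely supported $v$. Translating $G$ by an element of $2^\ell\mathbb Z^d$ does not change the method, so we may let $G$ increase to $\mathbb Z^d$. For $j\le\ell$, the projections $Q_j$ then converge strongly to the projection $\bar Q_j=P^jT(\chi_j)^{-1}P^{*j}$ onto the range of $P^j$. By (3.7) and (3.10),
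$$\sum_{j<\ell}b_j\big(\|\bar Q_jv\|^2-\|\bar Q_{j+1}v\|^2\big)\lesssim K_\gamma(f)\|v\|_f^2 .$$
By density, this holds for every $v\in\ell^2(\mathbb Z^d)$.

Let $\hat v$ be supported in a cube of side less than $2\pi2^{-\ell}$. No two distinct points of this cube are equivalent under $\sim_\ell$. Therefore
$$\|\bar Q_jv\|^2=\int\frac{|\Phi_j(x)|^2}{\chi_j(2^jx)}|\hat v|^2,\qquad j\le\ell .$$
With $y=2^jx$, relation (2.1) shows that the difference of two consecutive weights equals
$$\frac{|\Phi_j(x)|^2}{\chi_j(y)\chi_{j+1}(2y)}\sum_{\epsilon\ne0}(|p|^2\chi_j)(y+\pi\epsilon).$$
This is nonnegative everywhere. By (3.2), it is $\asymp|2^jx|^{2m}$ on $\Omega_j$. Since the cube and $\hat v$ are arbitrary, (3.23) holds almost everywhere with the sum restricted to $j<\ell$. Finally, let $\ell\to\infty$. ∎

*End of the proof of Theorem 3.1.* Since $M_k$ is nonincreasing, $b_j\ge\frac12\gamma^{-j}M_j$ for $\gamma\ge2$. For $\gamma=1$ we have $b_j\ge M_j/\min(j+1,\Theta)$. Thus (3.23) gives the lower bounds in items 2 and 3.

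We turn to item 4. The function $\Psi_1$ associated with $f_j$, evaluated at $2^jx$ with $x\in\Omega_j$, equals $\sum_{k=j}^{k(x)}a_k(x)$. This is at most $\Psi_1(x)$. Also $f_j(2^jx)\gtrsim f(x)$, by (3.4). Hence $\kappa_1(f_j)\lesssim\kappa_1(f)$, and item 1 gives $K^*(f)\lesssim\kappa_1(f)$.

Conversely, suppose that $K=K^*(f)$ is finite. Applying (3.23) to $f_j$ and then using (3.4), we find for almost every $x\in\Omega_j$
$$
\sum_{k=j}^{k(x)}\frac{a_k(x)}{k-j+1}\lesssim Kf_j(2^jx)\lesssim K\Big(f(x)+\sum_{k<j}a_k(x)\Big).\tag{3.24}
$$
The first inequality shows that $f_j\gtrsim M_j/K$ on $\Omega_0\setminus\Omega_1$. The lower bound in (3.5), applied to $f_j$, then gives $M_k\gtrsim2^{-(2m-1)(k-j)}M_j/K$ for $k\ge j$. In particular,
$$a_j(x)\lesssim K\,2^{-(k(x)-j)}\,\Psi_1(x),\qquad j\le k(x).$$
Let $L\ge1$ be an integer, and use (3.24) with $j=\max(0,k(x)-L)$. Since $\sum_{k<j}a_k\lesssim K2^{-L}\Psi_1$, we obtain
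$$\Psi_1(x)\le C(L+1)Kf(x)+C(L+1)K^22^{-L}\Psi_1(x).$$
For a suitable $L\asymp\log(2K)$, the last coefficient is at most $1/2$. Hence $\Psi_1\lesssim K\log(2K)f$. ∎

### 3.6 Level independency

For $\ell=1$ the method is the two-grid method, whatever $\gamma$ is. Letting $\gamma\to\infty$ in item 1 for each fixed $n$, and using the proof of Proposition 3.6 with $\ell=1$, we see that its worst value of $1/(1-\rho)$ is $\asymp\operatorname{ess\,sup}a_0/f$. This is the classical two-grid condition.

Level independency is therefore equivalent to the existence of $C_f$ such that
$$
M_k|x|^{2m}\le C_f\,f_k(x)\quad\text{a.e. on }\Omega_0,\qquad k\ge0.\tag{3.25}
$$
The next result identifies what must be added to it for the V-cycle.

**Corollary 3.7.** *For any symbol $f$, the following are equivalent.*

- *(a) The V-cycle is optimal uniformly in the starting level, that is, $K^*(f)<\infty$.*
- *(b) Condition (3.25) holds, and for some $C'_f$ we have $f_k(2^kx)\le C'_ff(x)$ a.e. on $\Omega_k$, for all $k$.*
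- *(c) For some $C''_f$ we have $\|f_k\|_\infty\le C''_ff(x)$ a.e. on $\Omega_k\setminus\Omega_{k+1}$, for all $k$.*

*Proof.* By Theorem 3.1, (a) is equivalent to $\kappa_1=\kappa_1(f)<\infty$. In that case (3.4) gives
$$a_k/\kappa_1\le f\le F_k\le(1+C\kappa_1)f\quad\text{on }\Omega_k,$$
which proves (b). Restricting the two inequalities in (b) to $\Omega_k\setminus\Omega_{k+1}$, after rescaling (3.25), gives (c).

Assume (c), and let $k=k(x)$. By the lower bound in (3.5),
$$\Psi_1(x)\lesssim\sum_{j\le k}2^{-(2m-1)(k-j)}M_j\lesssim C''_fM_k\le(C''_f)^2f(x).$$
Hence $\kappa_1<\infty$. ∎

## 4 Nonlocal kernels and band approximation

In this section $m\ge2$. We consider nonzero symbols of the form
$$
f(x)=\sigma+\sum_{z\in\mathbb Z^d\setminus\{0\}}c_z\,(1-\cos z\cdot x),\qquad\sigma\ge0,\quad c_z\ge0,\quad\sum_zc_z<\infty.\tag{4.1}
$$
They generate symmetric, weakly diagonally dominant Toeplitz M-matrices. Put
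$$f^\sharp(r)=\sigma+\sum_zc_z\min(1,r|z|)^2 .$$

**Proposition 4.1.** *For the symbols (4.1), both $M_k$ and the diagonal entry of $A_k$ are $\asymp f^\sharp(2^{-k})$. Moreover,*
$$\kappa_1(f)\asymp\sup_{x\ne0}\frac{f^\sharp(|x|)}{f(x)},\qquad\kappa_2(f)\asymp\sup_{x\ne0}\frac{|x|\,f^\sharp(|x|)}{f(x)},$$
*where $x$ ranges over $\Omega_0$. These constants depend only on $d$ and $m$.*

*Proof.* The function $f^\sharp$ is nondecreasing, and it satisfies $f^\sharp(2r)\le4f^\sharp(r)$ and $f(x)\lesssim f^\sharp(|x|)$. Since $2m-1\ge3$, estimate (3.5) gives $M_k\lesssim f^\sharp(2^{-k})$.

Let $\phi$ be a column of $P^k$, so that $\|\phi\|\asymp1$. The diagonal entry of $A_k$ is
$$\|\phi\|_f^2=\sigma\|\phi\|^2+\tfrac12\sum_zc_z\|\phi-\phi(\cdot+z)\|^2\le M_k .$$
For $N=\lceil m2^k/|z|\rceil$, the vectors $\phi$ and $\phi(\cdot+Nz)$ have disjoint supports. The triangle inequality gives
$$\|\phi-\phi(\cdot+z)\|\ge\|\phi\|/N\gtrsim\min(1,2^{-k}|z|).$$
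Thus $\|\phi\|_f^2\gtrsim f^\sharp(2^{-k})$.

For $\gamma\le2$ we have $4\gamma<2^{2m}$, so the sum defining $\Psi_\gamma$ is comparable to its last term. This term is $\asymp\gamma^{-k(x)}f^\sharp(|x|)$. ∎

In particular, Jacobi with any fixed damping factor $0<\omega\le\bar\omega(d,m)$ satisfies (2.2) on every level, for all the symbols (4.1).

**Theorem 4.2.** *Let $m\ge2$, and let $f$ be as in (4.1). Suppose that $c_z$ is invariant under permutations and sign changes of the coordinates. Suppose also that $c_z\ge c_{z'}$ whenever $z\ne0$ and $|z_r|\le|z'_r|$ for all $r$. Then, for all $\gamma\ge1$, $n$ and $\ell$,*
$$\rho\le\bar\rho<1,$$
*where $\bar\rho$ depends only on $d,m,\nu,\omega_-,\omega_+$.*

*Proof.* Since $\kappa_\gamma\le\kappa_1$, it suffices to prove $f(x)\gtrsim f^\sharp(|x|)$. By symmetry, assume $|x_1|=|x|$. Set $c_0=\max_zc_z$, which does not affect (4.1).

On each line parallel to the first axis, $c_z$ is a nonnegative combination of indicators of intervals $\{|z_1|\le N\}$. For every phase $\varphi$, the elementary bound on the Dirichlet kernel gives
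$$
\sum_{|t|\le N}\big(1-\cos(tx_1+\varphi)\big)\ge2N+1-\Big|\sum_{|t|\le N}\mathrm e^{\iota tx_1}\Big|\gtrsim(2N+1)\min(1,N|x|)^2 .
$$
Hence
$$f(x)\gtrsim\sigma+\sum_zc_z\min(1,|z_1||x|)^2\ge f^\sharp(|x|)/d,$$
where the last step uses the invariance under permutations. ∎

The bound $f\gtrsim f^\sharp$ is a lattice analogue of a known property of isotropic unimodal Lévy exponents [18]. Theorem 4.2 covers the following cases with a single constant in each dimension.

- **Radially nonincreasing weights of any range.** This includes the constant-kernel scheme of [7], for every ratio of horizon to mesh size.
- **The shifted Grünwald discretization of the Riesz derivative**, $1<\alpha<2$. Up to a positive factor, its symbol $f_\alpha$ has $c_{\pm1}=g_0^{(\alpha)}+g_2^{(\alpha)}$ and $c_{\pm j}=g^{(\alpha)}_{j+1}$ for $j\ge2$, where $g_j^{(\alpha)}=(-1)^j\binom\alpha j$. These weights decrease. The 2D symbol $f_\alpha(x_1)+f_\alpha(x_2)$ is covered as well.
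- **The band approximations of [1, Section 4].** Truncation moves the discarded weights into $\sigma$. The V-cycle bound for the band system is thus independent of the bandwidth.
- **Nonnegative combinations of the above and of the identity.** These arise in multi-term models and implicit time stepping.

## 5 Examples

From now on, constants may also depend on the orders $\alpha$ and $\beta$.

**Example 1.** Let $f(x)\asymp|x|^\alpha$ with $\alpha>0$, and let constants depend on this comparison. By (3.5),
$$
M_k\asymp\begin{cases}2^{-\alpha k},&\alpha<2m-1,\\(k+1)2^{-\alpha k},&\alpha=2m-1,\\2^{-(2m-1)k},&\alpha>2m-1.\end{cases}
$$
In each case $\Theta<\infty$. If $\alpha<2m-1$, then $\Psi_\gamma\le\Psi_1\asymp|x|^\alpha$.

If $\alpha\ge2m-1$, then $M_{k(x)}/|x|^\alpha$ is unbounded, so $\kappa_1=\infty$. In this range $\Psi_\gamma\asymp|x|^{2m}$ for $\gamma\ge3$. Also $\Psi_2\asymp|x|^{2m}(k(x)+1)^s$, with $s=2$ for $\alpha=2m-1$ and $s=1$ otherwise. Theorem 3.1 gives the following thresholds.

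| Method | Optimal if and only if |
|---|---|
| V-cycle | $\alpha<2m-1$ |
| W-cycle | $\alpha<2m$ |
| $\gamma\ge3$, or two-grid | $\alpha\le2m$ |

The V-cycle threshold is the one suggested by the Sobolev regularity of B-splines [17], whereas the sufficient condition of [2, 3] reads $\alpha\le m$. For the Riesz equation with plain aggregation ($m=1$), the W-cycle is optimal and the V-cycle is not.

**Example 2.** Level independency implies W-cycle optimality when the two-grid factor is small enough [16, 20]. The implication is sometimes quoted without this proviso [1, 10], but it then fails.

Take $d=1$, $m=2$ and $f=(2-2\cos x)^2$. Then $f_k=8^{-k}f$, so (3.25) holds. However, $\Psi_2=(k(x)+1)x^4$. Hence the W-cycle is not optimal for any fixed $\nu$.

Uniformity also fails within the class of M-matrices. With $d=1$ and $m=2$, take
$$f(x)=2-\cos x-\cos Jx,\qquad J=(4^s-1)/3,\quad s\ge2 .$$
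Here $f^\sharp(r)\asymp\min(1,Jr)^2$ and $f(2\pi/J)\asymp J^{-2}$. Proposition 4.1 and Theorem 3.1 give $K_2(f)\gtrsim J$.

Nevertheless, (3.25) holds uniformly in $J$. Let $x\in\Omega_k$. If $k=0$ or $2^k\ge J$, then
$$f_k(2^kx)\gtrsim f(x)\gtrsim M_k|2^kx|^2\gtrsim M_k|2^kx|^4 .$$
Otherwise, the fractional part of $J/2^k$ lies in $[1/4,2/3]$. Choose $x'=x\pm2\pi2^{-k}$ with $|x'|\le2\pi2^{-k}$. Then $Jx-Jx'$ is at distance at least $\pi/2$ from $2\pi\mathbb Z$, so $f(x)+f(x')\gtrsim1$. Also $|\Phi_k(x')|^2\gtrsim|2^kx|^4$. By (3.3), $f_k(2^kx)\gtrsim|2^kx|^4$, while $M_k\le4$.

### 5.1 2D problems

**Example 3.** Let $m=2$. Consider the 2D Riesz equation with unit coefficients and orders $1<\alpha\le\beta<2$, on an $n\times n$ grid with $h=1/(n+1)$. Up to a factor, its symbol is
$$f(x)=\delta f_\alpha(x_1)+f_\beta(x_2),\qquad\delta=h^{\beta-\alpha}.$$
We use the known estimates $f_\beta(t)\asymp|t|^\beta$ on $[-\pi,\pi]$ and $\lambda_{\min}(T_n(f_\beta))\asymp h^\beta$, and likewise for $\alpha$ [9]. We claim that, for all $\gamma$ and $\ell$,
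$$\frac1{1-\rho}\asymp n^{\beta-\alpha}.\tag{5.1}$$

By (3.5), $M_k\lesssim\delta2^{-\alpha k}+2^{-\beta k}$. Therefore
$$\Psi_\gamma\lesssim\delta|x|^\alpha+|x|^\beta\lesssim|x|^\beta+h^\beta\lesssim f/\delta+\lambda_{\min}(T_n(f)).$$
Item 1 of Theorem 3.1 gives the upper bound in (5.1).

For the lower bound, take $v=v_1\otimes v_2$. Here $v_1\ne0$ is orthogonal to the range of the 1D prolongation, and $v_2$ is an eigenvector of $T_n(f_\beta)$ for its smallest eigenvalue. Then $Q_1v=0$ and $\|v\|_f^2\lesssim\delta\|v\|^2$. Since $M_0\asymp1$, the claim follows from (3.7) and (3.10).

For $(\alpha,\beta)=(1.7,1.9)$, relation (5.1) gives growth like $n^{0.2}$. This is consistent with the Galerkin V-cycle iteration counts $24,27,30,33,37$ reported in [1, Table 2] for successive doublings of $n+1$.

## 6 Application to image deblurring

Let $\psi$ be the continuous transfer function of a blur, with $|\psi|\le\psi(0)=1$. Suppose that the image has a black background and that its whole blurred support is observed. Tikhonov regularization with a Riesz penalty of order $\alpha\in(1,2)$ then leads to $T_n(f)$, where
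$$f(x)=|\psi(x)|^2+\mu\big(f_\alpha(x_1)+f_\alpha(x_2)\big),\qquad0<\mu\le1 .$$
The coarse symbols are continuous, and $f_k(0)=f(0)=1$. Hence $M_k\asymp1$ on every level and $\Psi_2\asymp|x|$. Theorem 3.1 yields
$$
K_2(f)\asymp\sup_{x\in\Omega_0}\frac{|x|}{|\psi(x)|^2+\mu|x|^\alpha},
$$
with constants independent of $\mu$ and $\psi$.

If $\psi$ has a zero, then $K_2(f)$ is of exact order $1/\mu$ as $\mu\to0$, with constants now depending on $\psi$. This holds for every fixed $m$ and $\nu$. For such a blur, robustness in $\mu$ therefore requires a different kind of smoother or grid transfer.

## 7 Conclusions

For Galerkin multigrid with standard coarsening, B-spline grid transfer and Jacobi smoothing, the quantity $\kappa_\gamma(f)$ bounds the convergence factor for every bounded nonnegative symbol. The bound is sharp up to constants for $\gamma\ge2$. For the V-cycle, it characterizes optimality on all starting levels.

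Two questions remain for the V-cycle when $\Theta=\infty$. We have not characterized optimality from the finest level alone, and we have not decided whether the logarithm in Theorem 3.1 is necessary. Semi-coarsening, rediscretized coarse matrices and variable coefficients are not covered by the present analysis.

## References

[1] D. Ahmad, M. Donatelli, M. Mazza, S. Serra-Capizzano, K. Trotti. A note on the convergence of multigrid methods for the Riesz-space equation and an application to image deblurring. arXiv:2403.16352, 2024.

[2] A. Aricò, M. Donatelli. A V-cycle multigrid for multilevel matrix algebras: proof of optimality. *Numer. Math.* 105, 2007.

[3] A. Aricò, M. Donatelli, S. Serra-Capizzano. V-cycle optimal convergence for certain (multilevel) structured linear systems. *SIAM J. Matrix Anal. Appl.* 26, 2004.

[4] J. P. Borthagaray, R. H. Nochetto, S. Wu, J. Xu. Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains. arXiv:2103.12891, 2021.

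[5] R. H. Chan, Q.-S. Chang, H.-W. Sun. Multigrid method for ill-conditioned symmetric Toeplitz systems. *SIAM J. Sci. Comput.* 19, 1998.

[6] M. Charina, M. Donatelli, L. Romani, V. Turati. Multigrid methods: grid transfer operators and subdivision schemes. arXiv:1608.03524, 2016.

[7] M. Chen, W. Deng. Convergence proof for the multigrid method of the nonlocal model. arXiv:1605.05481, 2016.

[8] M. Donatelli. A note on grid transfer operators for multigrid methods. arXiv:0807.2565, 2008.

[9] M. Donatelli, M. Mazza, S. Serra-Capizzano. Spectral analysis and structure preserving preconditioners for fractional diffusion equations. *J. Comput. Phys.* 307, 2016.

[10] M. Donatelli, S. Serra-Capizzano, D. Sesana. Multigrid methods for Toeplitz linear systems with different size reduction. arXiv:1010.5730, 2010.

[11] M. Faustmann, P. Hilbert, A. Miraçi, D. Praetorius. Robust multigrid on adaptive meshes for the integral fractional Laplacian. arXiv:2611.06577, 2026.

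[12] G. Fiorentino, S. Serra. Multigrid methods for Toeplitz matrices. *Calcolo* 28, 1991.

[13] J. Lu, Y. Nie, H. Zhang, P. Zhang. A mesh- and horizon-robust preconditioner for finite element discretizations of volume-constrained nonlocal diffusion problems. arXiv:2609.24143, 2026.

[14] A. Napov, Y. Notay. When does two-grid optimality carry over to the V-cycle? *Numer. Linear Algebra Appl.* 17, 2010.

[15] A. Napov, Y. Notay. Smoothing factor, order of prolongation and actual multigrid convergence. *Numer. Math.* 118, 2011.

[16] Y. Notay. Convergence analysis of perturbed two-grid and multigrid methods. *SIAM J. Numer. Anal.* 45, 2007.

[17] P. Oswald. *Multilevel Finite Element Approximation: Theory and Applications*. Teubner, 1994.

[18] K. Bogdan, T. Grzywny, M. Ryznar. Density and tails of unimodal convolution semigroups. *J. Funct. Anal.* 266, 2014.

[19] S. Serra-Capizzano. Convergence analysis of two-grid methods for elliptic Toeplitz and PDEs matrix-sequences. *Numer. Math.* 92, 2002.

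[20] U. Trottenberg, C. W. Oosterlee, A. Schüller. *Multigrid*. Academic Press, 2001.

[21] P. S. Vassilevski. *Multilevel Block Factorization Preconditioners*. Springer, 2008.

[22] J. Xu, L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.* 15, 2002.
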